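# Generic qualification of the optimality conditions for some multistate control problems in fluid mechanics

Claude

*Autonomous unpublished manuscript*

**Abstract** — *We consider the two vorticity minimization problems of Abergel and Casas for three-dimensional stationary flows, whose optimality conditions are known in Fritz John form. For the distributed problem we allow any viscosity, any bounded control operator on a separable Hilbert space and any closed convex control set. We prove that, for a residual set of body forces, every local solution satisfies the conditions in qualified form, with a unique adjoint state. If the control cost is positive or the control set is bounded, all global solutions are qualified for an open dense set of forces. If the control cost is positive, the optimal control is unique for a residual set of forces. The same conclusions hold for heat flux control of the Boussinesq system with positive control cost, when both the force and the heat source are perturbed. No smallness, nonsingularity or unique continuation hypothesis is made. Genericity is understood in the sense of Baire category.*

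**Résumé** — *Pour le problème de contrôle distribué d'Abergel et Casas, avec un convexe fermé quelconque d'un espace de Hilbert séparable comme ensemble de contrôles, toute solution locale vérifie les conditions d'optimalité sous forme qualifiée pour un ensemble résiduel de forces. Il en va de même pour le contrôle par le flux de chaleur, si le coût du contrôle est strictement positif et si l'on perturbe aussi la source de chaleur.*

Keywords — Optimal control, multistate equations, Navier-Stokes equations, qualified optimality conditions, generic properties

## 1. INTRODUCTION

This paper concerns the minimization of the vorticity of a steady viscous flow, controlled either by body forces or by a heat flux through the boundary. One control may produce several flows, and the linearized equations may be singular at the optimal one.

Abergel and Casas [1, Theorems 2.2 and 3.3] proved that the optimal pairs satisfy conditions of Fritz John type, for every closed convex control set. The multiplier $\alpha$ of the cost may be zero in their theorems, and the conditions then do not involve the cost. They obtain $\alpha=1$ by assuming the property C of Gunzburger, Hou and Svobodny [13], which is a hypothesis on the unknown optimal pair. Later work on constrained problems commonly assumes that the viscosity is large or that the optimal state is nonsingular; see Casas, Mateos and Raymond [5], Casas and Kunisch [6], and Fuica and Jork [11].

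We show that, for generic data, property C is a *consequence of optimality*, whatever the control operator and the convex control set.

Foias and Temam [10] proved that all steady flows are nonsingular for generic forces. This does not settle our question, because the total force contains the control, which is selected by the optimization. In finite dimensions, generic constraint qualifications follow from Sard's theorem; see Spingarn and Rockafellar [20]. That theorem fails when there are infinitely many free variables (Kupka [15]), and Lerario, Rizzi and Tiberio [16] have constructed a control system whose endpoint map has no regular value.

The closest result we know of is Agrachev's theorem [2] that abnormal sub-Riemannian minimizers reach a nowhere dense set. It builds on Rifford and Trélat [18], and was extended to affine systems by Barilari and Boarotto [3]. From these works we take two ideas: producing multipliers by quadratic penalization of the value function, and reducing them modulo the abnormal ones. There the controls are unconstrained, the target is finite-dimensional, and the abnormal multipliers form a vector space. Here they only form a cone, and the reduction no longer gives a bound. Our main step, Proposition 2.8, overcomes this by adding exactly as many fictitious controls as the dimension of the largest subspace in that cone.

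Section 2 treats the distributed problem, through an abstract theorem which is applied to the boundary problem in Section 3. Three measure-theoretic lemmas are proved in the Appendix.

We end with some notation. The set $\Omega\subset\mathbb R^3$ is open, bounded and connected, with Lipschitz boundary $\Gamma$. We put $Y=\{y\in H^1(\Omega)^3:\operatorname{div}y=0\}$, $Y_0=Y\cap H^1_0(\Omega)^3$, and
$$a(y,z)=\int_\Omega\nabla y:\nabla z\,dx,\qquad b(y,z,w)=\int_\Omega (y\cdot\nabla)z\cdot w\,dx .$$
If $y\in Y$ and $y\cdot n=0$ on $\Gamma$, then
$$b(y,z,w)=-b(y,w,z),\qquad |b(y,z,w)|\le C\|y\|_{L^4}\|z\|_{L^4}\|w\|_{H^1}.\tag{1.1}$$
We fix $\phi_\Gamma\in H^{1/2}(\Gamma)^3$ with $\phi_\Gamma\cdot n=0$. By Hopf's lemma [12, Chapter IV, Lemma 2.3], it is the trace of some $\phi\in Y$ such that
$$|b(z,\phi,z)|\le \tfrac{\nu}{2}\,a(z,z)\quad\forall z\in Y_0,\tag{1.2}$$
where $\nu>0$ is the viscosity. A set is *residual* if its complement is a countable union of nowhere dense sets.

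## 2. A DISTRIBUTED CONTROL PROBLEM

Let $U$ be a separable Hilbert space, $K\subset U$ a nonempty closed convex set, $B\in\mathcal L(U,H^{-1}(\Omega)^3)$ and $N\ge0$. For $f\in H^{-1}(\Omega)^3$ the state equation is
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+Bu,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=\phi_\Gamma\ \text{ on }\Gamma,\tag{2.1}$$
and the control problem is
$$\text{(P1)}\qquad\text{minimize }\ \frac12\int_\Omega|\nabla\times y|^2dx+\frac N2\|u\|_U^2\quad\text{over }(y,u)\in Y\times K\text{ satisfying (2.1)}.$$
Local solutions are understood in the norm of $H^1(\Omega)^3\times U$.

Theorem 2.2 of [1] states that, at a global solution $(y_0,u_0)$, there exist $\alpha\geq0$ and $p_0\in Y_0$, not both zero, and $\chi\in L^2(\Omega)$ such that
$$-\nu\Delta p_0-(y_0\cdot\nabla)p_0+(\nabla y_0)^Tp_0+\nabla\chi=\alpha\,\nabla\times(\nabla\times y_0),\tag{2.2}$$
$$(B^*p_0+\alpha Nu_0,u-u_0)_U\ge0\quad\forall u\in K.\tag{2.3}$$
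*Property C* at $(y_0,u_0)$ means that (2.2)-(2.3) with $\alpha=0$ force $p_0=0$. A solution $p_0$ with $\alpha=1$ is called an *adjoint state*.

We fix $f_0\in H^{-1}(\Omega)^3$ and a space $Z$ of perturbations. It may be any Fréchet space, continuously embedded in $H^{-1}(\Omega)^3$, which separates the points of $Y_0$. Examples are $H^{-1}(\Omega)^3$, $L^2(\Omega)^3$ and $C^\infty(\bar\Omega)^3$.

**THEOREM 2.1 :** *Consider* (P1) *with $f=f_0+e$, $e\in Z$.*

(i) *For $e$ in a residual subset of $Z$, every local solution has property C and exactly one adjoint state.*

(ii) *If $N>0$ or $K$ is bounded, then for $e$ in an open dense subset of $Z$, every global solution has property C and satisfies* (2.2)-(2.3) *with $\alpha=1$.*

(iii) *If $N>0$, then for $e$ in a residual subset of $Z$, all global solutions have the same control.*

*Remark 1 :* The hypothesis in (ii) is the one under which existence is proved in [1]. The set $K$ may have empty interior, and the control may act on any measurable subset of $\Omega$ or in a single direction. We do not assert that the optimal states are nonsingular, nor that the exceptional forces form a null set. Remark 2 shows that exceptional forces can occur.

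The remainder of the section contains the proof.

### 2.1. The problems $(\mathrm P_f)$

We shall have to enlarge the control space, so we work with a class of problems that is stable under this operation. Let $H$ and $U$ be separable Hilbert spaces, with $\dim H=\infty$. Let $B\in\mathcal L(U,H)$, let $K$ be as above, and let $Z$ be a Fréchet space continuously and densely embedded in $H$. Let $F:H\to H$ have the form
$$F(x)=F(0)+x+Tx+Q(x,x).\tag{2.4}$$
We assume that $T$ is linear and compact, and that $I+T$ is invertible. The map $Q$ is bounded, bilinear and symmetric, and $Q(x_n,\xi_n)\to Q(x,\xi)$ strongly whenever $x_n\rightharpoonup x$ and $\xi_n\rightharpoonup\xi$. Thus $F$ is weakly sequentially continuous and $F'(x)-I$ is compact.

Let $j:H\to[0,\infty)$ and $c:U\to[0,\infty)$ be continuous convex polynomials of degree at most two. For $z=(x,u)$ set $J(z)=j(x)+c(u)$ and $G(z)=F(x)-Bu$. For $f\in H$ consider
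$$(\mathrm P_f)\qquad\text{minimize } J(z)\quad\text{over } z\in H\times K\text{ with } G(z)=f .$$
We always suppose that the problem is of one of two types.

- *Type I:* $j''=I$.
- *Type II:* $c''$ is coercive and $B$ is compact.

The optimality system at $z=(x,u)$, with $\alpha\ge0$, is
$$F'(x)^*p=\alpha j'(x),\qquad(\alpha c'(u)+B^*p,u'-u)\ge0\quad\forall u'\in K.\tag{2.5}$$
Let $\Lambda_\alpha(z)$ be the convex set of its solutions $p$. We also introduce the finite-dimensional space
$$L(x)=\{p\in\ker F'(x)^*:(p,Bu'-Bu'')=0\ \ \forall u',u''\in K\}.$$
Clearly
$$L(x)\subset\Lambda_0(z),\qquad\Lambda_1(z)+\Lambda_0(z)\subset\Lambda_1(z).\tag{2.6}$$
For global solutions we use the condition
$$\{z\in H\times K:J(z)+\|G(z)\|\le R\}\ \text{ is bounded for every }R.\tag{2.7}$$

**THEOREM 2.2 :** *Let the problem be of type I or II.*

(i) *For $f$ in a residual subset of $Z$, at every local solution $z$ of $(\mathrm P_f)$ we have $\Lambda_0(z)=\{0\}$, and $\Lambda_1(z)$ is a singleton.*

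(ii) *Under* (2.7), *for $f$ in an open dense subset of $Z$, every global solution satisfies $\Lambda_0(z)=\{0\}$ and $\Lambda_1(z)\ne\emptyset$.*

(iii) *Under* (2.7), *if $c''$ is coercive, then for $f$ in a residual subset of $Z$ all global solutions have the same control.*

Fix an orthonormal basis $(e_n)$ of $H$ contained in $Z$. Let $\Pi_n$ be the orthogonal projection onto $E_n=\operatorname{span}\{e_1,\dots,e_n\}$, and let $\mathcal E$ be the countable set of nonzero finite rational combinations of the $e_n$.

Every Fredholm operator of index zero with values in $H$ becomes invertible after adding a bounded operator $\Xi$ with range in some $E_n$. Indeed, it suffices to take a finite-rank correction and compose it with $\Pi_n$ for large $n$.

We begin with a directional sensitivity lemma of a classical kind; compare [4, Chapter 4]. For $z\in H\times K$, consider the convex cone $\mathcal T=\{(\xi,t(u'-u)):\xi\in H,\ t>0,\ u'\in K\}$ and put
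$$\mathcal C(z)=G'(z)\mathcal T,\qquad\ell_z(h)=\inf\{J'(z)\zeta:\zeta\in\mathcal T,\ G'(z)\zeta=h\}.$$
By (2.5), $\lambda\in\Lambda_1(z)$ if and only if $(\lambda,\cdot)\le\ell_z$ on $H$.

**LEMMA 2.3 :** *Suppose that $L(x)=\{0\}$. Then $\mathcal C(z)$ has interior points, and it equals $H$ if $\Lambda_0(z)=\{0\}$. For $h\in\operatorname{int}\mathcal C(z)$ the following hold.*

(a) *If $\ell_z(h)>-\infty$, then $\ell_z(h)=(\lambda,h)$ for some $\lambda\in\Lambda_1(z)$.*

(b) *For every real $\gamma>\ell_z(h)$ and all small $s>0$ there is $z_s\in H\times K$, with $z_s\to z$ as $s\to0$, such that $G(z_s)=G(z)+sh$ and $J(z_s)\le J(z)+\gamma s$.*

*In particular, a local solution with $\Lambda_0(z)=\{0\}$ has $\Lambda_1(z)\ne\emptyset$.*

*Proof :* The range of $F'(x)$ is closed and has finite codimension. Since $L(x)=\{0\}$, there are $u_1,\dots,u_m\in K$ such that, with $d_i=B(u_i-u)$, the map $(\xi,t)\mapsto F'(x)\xi-\sum t_id_i$ is onto. The image of $\{\|\xi\|<1,\ 0<t_i<1\}$ is then an open subset of $\mathcal C(z)$ on which $\ell_z$ is bounded above. If $\mathcal C(z)\ne H$, separation gives $p\neq0$ with $(p,\cdot)\le0$ on $\mathcal C(z)$, that is, $p\in\Lambda_0(z)$.

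The function $\ell_z$ is convex and positively homogeneous. Hence either it equals $-\infty$ throughout $\operatorname{int}\mathcal C(z)$, or it is finite, continuous and subdifferentiable there. In the second case a subgradient $\lambda$ at $h$ satisfies $(\lambda,\cdot)\le\ell_z$, with equality at $h$. This proves (a).

In both cases, for small $\varepsilon>0$,
$$\ell_z\Big(h+\varepsilon\sum_{i=1}^m d_i\Big)+\varepsilon\sum_{i=1}^m(c'(u),u_i-u)<\gamma .$$
So there are $\xi\in H$, $u_{m+1}\in K$ and $t_{m+1}>0$ such that, with $t_1=\dots=t_m=\varepsilon$, the vector $\zeta=(\xi,\sum_{i\le m+1}t_i(u_i-u))$ satisfies $G'(z)\zeta=h$ and $J'(z)\zeta<\gamma$.

The map $(\eta,\sigma)\mapsto G(x+\eta,u+\sum\sigma_i(u_i-u))$ is a submersion at the origin. By the implicit function theorem, it takes the value $G(z)+sh$ at a point $(\eta,\sigma)=s(\xi,t)+o(s)$. For small $s>0$ the $\sigma_i$ are positive with sum less than one, so the corresponding control belongs to $K$. This proves (b).

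Finally, if $\Lambda_0(z)=\{0\}$ and $\Lambda_1(z)=\emptyset$, then (a) and (b) with $h=0$ and $\gamma=-1$ show that $z$ is not a local solution. □

### 2.2. The value functions

Let $\mathcal D$ be the family of closed balls of $H\times U$ with positive rational radii and centres in a fixed countable dense set. For $D\in\mathcal D$, let $2D$ and $3D$ be its concentric dilates. For an integer $m\geq1$ put
$$\hat J(z)=J(z)+m\operatorname{dist}(z,2D).$$
When (2.7) holds we also allow the choice $D=H\times U$, $\hat J=J$. Define
$$v(f)=\inf\{\hat J(z):z\in H\times K,\ G(z)=f\}\in[0,\infty],$$
and let $M(f)$ be the set of minimizers *which belong to $D$*.

Since $\hat J=J$ near $D$, the elements of $M(f)$ are local solutions of $(\mathrm P_f)$. Conversely, a local solution $z$ belongs to $M(f)$ if $D\ni z$ is small enough and $m$ is then large enough. Indeed, $z$ is optimal in $3D$, while outside $3D$ the penalty is at least $m$ times the radius of $D$.

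We write $f_n\to_v f$ if $f_n\to f$ in $Z$ and $v(f_n)\to v(f)<\infty$. A subset of $Z\cap\{v<\infty\}$ is *$v$-closed* if it is closed under this convergence.

**LEMMA 2.4 :** *The function $v$ is lower semicontinuous on $H$, and the infimum is attained when it is finite. If $f_n\to_vf$ and $z_n\in M(f_n)$, then along a subsequence*
$$z_n\rightharpoonup z\in M(f),\qquad x_n\to x,\qquad Bu_n\to Bu,\qquad c(u_n)\to c(u),$$
*and $\dim L(x)\ge\limsup\dim L(x_n)$. Every bounded sequence $(\alpha_n,p_n)$ of solutions of* (2.5) *at these $z_n$ has a subsequence converging strongly to a solution of* (2.5) *at $z$.*

*Proof :* Sequences in $H\times K$ along which $\hat J$ and $G$ are bounded are themselves bounded. Moreover $K$ and $D$ are weakly closed, $G$ is weakly sequentially continuous, and each term of $\hat J$ is weakly lower semicontinuous. This gives the first assertion and $z_n\rightharpoonup z\in M(f)$. Since $\hat J(z_n)\to\hat J(z)$, each term converges separately.

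For type I, $j(x_n)\to j(x)$ implies $x_n\to x$, and then $Bu_n=F(x_n)-f_n$ converges strongly. For type II, $Bu_n\to Bu$ by compactness. Then $F(x_n)$ converges strongly, and so does $x_n$ by (2.4).

Now $F'(x_n)-I$ converges in norm to a compact operator. The identity
$$p_n=\alpha_nj'(x_n)-(F'(x_n)-I)^*p_n\tag{2.8}$$
therefore shows that $(p_n)$ is relatively compact. By convexity, the inequality in (2.5) is equivalent to
$$\alpha(c(u')-c(u))+(p,Bu'-Bu)\ge0\quad\forall u'\in K,$$
and in this form it passes to the limit. Applying (2.8) to orthonormal bases of $L(x_n)$ gives the statement on dimensions. □

We do not know that $v$ is continuous. The next lemma serves as a substitute.

**LEMMA 2.5 :** *Let $f\in Z$, $v(f)<\infty$ and $\varepsilon>0$. Every neighbourhood of $f$ in $Z$ contains a nonempty open set on which $v<v(f)+\varepsilon$. Consequently, a $v$-closed set with empty interior in $Z$ is nowhere dense in $Z$.*

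*Proof :* Call $x$ regular if $F'(x)$ is invertible. Regular points form an open set. They are dense, because $F'(sx)=I+T+2sQ(x,\cdot)$ is invertible for all $s$ outside a discrete set.

Let $(x,u)$ attain $v(f)$. Choose $\Xi$, with range in some $E_n$, such that $F'(x)+\Xi$ is invertible. The map
$$x'\mapsto F(x')-F(x)+\Xi(x'-x)$$
has an analytic local inverse $X$, defined on an open ball about $0$ in $H$, with $X(0)=x$. By density there is $e\in Z$ in this ball such that $X(e)$ is regular. The analytic Fredholm theorem, applied to $t\mapsto F'(X(te))$ on $[0,1]$, shows that $X(te)$ is regular for all small $t>0$. Furthermore
$$f_t:=G(X(te),u)=f+te-\Xi(X(te)-x)\longrightarrow f\quad\text{in }Z\text{ as }t\to0.$$
For small $t>0$ we have $\hat J(X(te),u)<v(f)+\varepsilon$. By the inverse function theorem at $X(te)$, we get $v<v(f)+\varepsilon$ in a neighbourhood of $f_t$.

Now let $S$ be $v$-closed and dense in a nonempty open set $O$. The first part, applied at a point of $S\cap O$, gives a nonempty open $O'\subset O$ on which $v$ is finite. Applied at any $f\in O'$, it gives $f_n\in S$ with $f_n\to f$ and $v(f_n)<v(f)+1/n$. By lower semicontinuity, $f_n\to_vf$. Hence $O'\subset S$. □

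### 2.3. The multipliers outside a thin set

A subset of $H$ is called *thin* if it is contained in a countable union of Souslin sets $S_i$, where each $S_i$ meets every translate of some $E_{n(i)}$ in a Lebesgue null set. Countable unions of thin sets are thin. A thin set contains no nonempty open subset of $Z$ (Lemma A.1).

**PROPOSITION 2.6 :** *For $f$ outside a thin set, the union of the sets $\Lambda_1(z)$ over all feasible points $z$ of $(\mathrm P_f)$ is at most countable. In particular, each of these convex sets has at most one element.*

*Proof :* We treat type I here. The proof for type II is independent of what follows and is given in Section 3.1.

Let $\mathcal L(x,\lambda)=j(x)-(\lambda,F(x))$. This function is quadratic in $x$, with Hessian $A_\lambda=I-2Q_\lambda$, where $(Q_\lambda\xi,\eta)=(\lambda,Q(\xi,\eta))$. The operator $Q_\lambda$ is compact and self-adjoint.

Let $\Sigma_m$ be the set of pairs $(G(z),\lambda)$ such that $z\in H\times K$, $\lambda\in\Lambda_1(z)$, $\|x\|\le m$, $\|\lambda\|\le m$ and
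$$\|A_\lambda\xi\|\le m\|A_\lambda^2\xi\|\quad\forall\xi\in H.$$
The last condition means that $\|\eta\|\le m\|A_\lambda\eta\|$ on $(\ker A_\lambda)^\perp$. For each $\lambda$ it holds when $m$ is large. The set $\Sigma_m$ is a continuous image of a closed set, hence Souslin. It suffices to check the hypothesis of Lemma A.2 for each $\Sigma_m$.

Take two such elements $(z,\lambda)$ and $(\tilde z,\tilde\lambda)$, and write $\delta x=\tilde x-x$, $\delta F=F(\tilde x)-F(x)$, and so on. Since $\nabla_x\mathcal L$ vanishes at both points,
$$\mathcal L(\tilde x,\lambda)-\mathcal L(x,\lambda)=\tfrac12(A_\lambda\delta x,\delta x),\qquad \mathcal L(x,\tilde\lambda)-\mathcal L(\tilde x,\tilde\lambda)=\tfrac12(A_{\tilde\lambda}\delta x,\delta x),$$
$$A_\lambda\delta x=F'(\tilde x)^*\delta\lambda,\qquad A_{\tilde\lambda}\delta x=F'(x)^*\delta\lambda .$$
The two variational inequalities give $(\delta\lambda,B\delta u)\le0$. Adding the first two identities, we obtain for $\delta f=\delta F-B\delta u$
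$$(\delta\lambda,\delta f)\ge(\delta\lambda,\delta F)=\tfrac12(A_\lambda\delta x,\delta x)+\tfrac12(A_{\tilde\lambda}\delta x,\delta x).\tag{2.9}$$

Put $w=F'(\tilde x)^*\delta\lambda$ and let $\eta$ be the projection of $\delta x$ onto $(\ker A_\lambda)^\perp$. Then $\eta=w+2Q_\lambda\eta$ and $\|\eta\|\le m\|w\|$. Therefore
$$(A_\lambda\delta x,\delta x)=(w,\eta)\ge\|w\|^2-2m\|Q_\lambda w\|\,\|w\|\ge\tfrac34\|w\|^2-4m^2\|Q_\lambda w\|^2.$$

The operators $(F'(x)-I)^*(I-\Pi_n)$ and $Q_\lambda(I-\Pi_n)$ tend to zero in norm, uniformly for $\|x\|,\|\lambda\|\le m$. For the first, note that $T\xi+2Q(x,\xi)$ stays in a compact set when $x$ and $\xi$ are bounded. For the second, note that $Q(\xi_n,\eta_n)\to0$ if $\xi_n\rightharpoonup0$ and $(\eta_n)$ is bounded. It follows that
$$\|w-\delta\lambda\|+\|Q_\lambda w\|\le\varepsilon_n\|\delta\lambda\|+C\|\Pi_n\delta\lambda\|,$$
where the sequence $\varepsilon_n\to0$ and the constant $C$ do not depend on the two elements. The last term of (2.9) is treated in the same way. So there are $n$ and $C_1$, depending only on $m$, such that
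$$(\delta\lambda,\delta f)+C_1\|\Pi_n\delta\lambda\|^2\ge\tfrac12\|\delta\lambda\|^2.\tag{2.10}$$

We now use Minty's parametrization [17]. Put $\omega=\Pi_n(f+C_1\lambda)$. If $\delta f\in E_n$, the left side of (2.10) equals $(\delta\lambda,\delta\omega)$. Hence $\|\delta\lambda\|\le2\|\delta\omega\|$ and $\|\delta f\|\le(1+2C_1)\|\delta\omega\|$. Thus, over each translate of $E_n$, the pair $(f,\lambda)\in\Sigma_m$ is a Lipschitz function of $\omega\in E_n$. □

The next statement follows the principle, familiar from Clarke's theory of calmness [7, Section 6.4], that the absence of multipliers forces an infinite slope of the value function.

**PROPOSITION 2.7 :** *For $f$ outside a thin set, every local solution $z$ of $(\mathrm P_f)$ with $L(x)=\{0\}$ satisfies $\Lambda_1(z)\neq\emptyset$ and $\Lambda_0(z)=\{0\}$.*

*Proof :* Suppose that $\Lambda_1(z)=\emptyset$. Choose $(D,m)$ with $z\in M(f)$, and $h\in\mathcal E\cap\operatorname{int}\mathcal C(z)$. Lemma 2.3 gives $\ell_z(h)=-\infty$ and then
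$$d^+v(f;h):=\limsup_{s\downarrow0}\frac{v(f+sh)-v(f)}s=-\infty .$$
There are countably many triples $(D,m,h)$, so by Lemma A.3 these $f$ form a thin set. If we also remove the thin set of Proposition 2.6, then $\Lambda_1(z)$ is a singleton, and (2.6) gives $\Lambda_0(z)=\{0\}$. □

### 2.4. The problems with fictitious controls

We now remove the restriction $L(x)=\{0\}$ and pass from thin sets to nowhere dense sets. Fix $D\in\mathcal D$ and $m$.

For an integer $l\ge1$, let $S_l$ be the set of $f\in Z$ for which there are $z\in M(f)$ and $\lambda,\lambda'\in\Lambda_1(z)$ with
$$\|\lambda\|\le l,\qquad\|\lambda'\|\le l,\qquad\|\lambda-\lambda'\|\ge1/l.$$
This set is $v$-closed by Lemma 2.4 and thin by Proposition 2.6. By Lemmas A.1 and 2.5, *each $S_l$ is nowhere dense*.

**PROPOSITION 2.8 :** *Let $k\ge0$. Suppose that there is a $k$-dimensional subspace $W\subset Z$ such that $L(x)\cap W^\perp=\{0\}$ for all $(x,u)\in D$. Then the set*
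$$S=\{f\in Z:\text{ some }z\in M(f)\text{ has }\Lambda_0(z)\neq\{0\}\text{ and }\dim L(x)=k\}$$
*is nowhere dense in $Z$.*

*Proof :* We have $\dim L(x)\le k$ on $D$, so $S$ is $v$-closed by Lemma 2.4. In view of Lemma 2.5, we suppose that $S$ contains a nonempty open set $O$ and seek a contradiction. Call $f\in O$ *good* if
$$\Lambda_1(z)\ne\emptyset\quad\text{and}\quad\Lambda_0(z)\cap W^\perp=\{0\}\qquad\text{for every }z\in M(f).$$

*Step 1. Good points are dense in $O$.* For an integer $r\ge1$ consider
$$(\mathrm P^r_f)\qquad\text{minimize }J(z)+r\|w\|^2\quad\text{over }z\in H\times K,\ w\in W\text{ with }G(z)-w=f.$$
This problem has the same type as $(\mathrm P_f)$, with control set $K\times W$. Its space $L$ is $L(x)\cap W^\perp$, its cone $\Lambda_0$ is $\Lambda_0(z)\cap W^\perp$, and its set $\Lambda_1$ is contained in $\Lambda_1(z)$.

Let $O'\subset O$ be open and nonempty. By Lemma A.1 we can choose $f'\in O'$ outside the thin sets that Proposition 2.7 assigns to all the problems $(\mathrm P^r)$. Let $w_r$ minimize the lower semicontinuous coercive function $v(f'+w)+r\|w\|^2$ on $W$. Since $r\|w_r\|^2\le v(f')<\infty$, the point $f=f'+w_r$ belongs to $O'$ for large $r$.

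Take any $z\in M(f)$. Then $(z,w_r)$ minimizes $\hat J+r\|w\|^2$ under the constraints of $(\mathrm P^r_{f'})$. It is therefore a local solution of that problem, and its space $L$ is trivial by hypothesis. Proposition 2.7 shows that $f$ is good.

*Step 2. No point of $O$ is good.* If $k=0$, this follows from $O\subset S$. Let $k\ge1$ and $f\in O$. By Lemma 2.5, and because $S_l$ is nowhere dense, there is a nonempty open set $O_l\subset O\setminus S_l$, within distance $1/l$ of $f$, on which $v<v(f)+1/l$. Using Step 1, pick a good point $f_l\in O_l$. Then $f_l\to_vf$.

Since $f_l\in S$, there is $z_l\in M(f_l)$ with $\dim L(x_l)=k$. Hence $H=L(x_l)\oplus W^\perp$. Since $f_l$ is good, $\Lambda_1(z_l)\ne\emptyset$, and (2.6) allows us to choose
$$\lambda_l\in\Lambda_1(z_l)\cap W^\perp .$$
Adding a unit vector of $L(x_l)$ to $\lambda_l$ gives a second element of $\Lambda_1(z_l)$. As $f_l\notin S_l$, we must have $\|\lambda_l\|>l-1$.

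Now apply Lemma 2.4 to the solutions $(1,\lambda_l)/\|\lambda_l\|$ of (2.5). In the limit we obtain $z\in M(f)$ and a unit vector in $\Lambda_0(z)\cap W^\perp$. So $f$ is not good.

The two steps contradict each other. □

### 2.5. Proof of Theorems 2.2 and 2.1

*Proof of Theorem 2.2 :* (i) Remove from $Z$ the sets $S_l$, for all $(D,m,l)$. Remove also the sets $S$ of Proposition 2.8, for all $(D,m,k)$ satisfying its hypothesis. The remaining set is residual. Let $f$ belong to it, and let $z_0$ be a local solution of $(\mathrm P_f)$.

Put $k=\dim L(x_0)$. Approximating a basis of $L(x_0)$ by elements of $Z$, we find a $k$-dimensional $W\subset Z$ with $L(x_0)\cap W^\perp=\{0\}$. The same relation holds for all $x$ near $x_0$. Otherwise there would be $x_n\to x_0$ and unit vectors $p_n\in L(x_n)\cap W^\perp$, and by (2.8) these would accumulate at a unit vector of $L(x_0)\cap W^\perp$.

We can therefore choose $(D,m)$ such that Proposition 2.8 applies and $z_0\in M(f)$. Since $f\notin S$, we have $\Lambda_0(z_0)=\{0\}$. Then $\Lambda_1(z_0)$ is nonempty by Lemma 2.3. It is a singleton because $f$ lies in no $S_l$.

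(ii) Take $\hat J=J$. The set of $f\in Z$ having a global solution with $\Lambda_0(z)\ne\{0\}$ is $v$-closed by Lemma 2.4. It has empty interior by (i) and Baire's theorem. By Lemma 2.5 it is nowhere dense, and Lemma 2.3 completes the proof.

(iii) Again take $\hat J=J$. As $c''$ is coercive, the controls in Lemma 2.4 converge strongly. So the set of $f\in Z$ having two global solutions $z,\tilde z$ with $\|u-\tilde u\|\ge1/l$ is $v$-closed. By Lemma 2.5, it suffices to show that it contains no nonempty open set $O$. By (ii), we may suppose that all global solutions for $f\in O$ have $\Lambda_0=\{0\}$.

For $f\in O$ outside the thin set of Proposition 2.6, we have $\Lambda_1(z)=\{\lambda\}$ and $\Lambda_1(\tilde z)=\{\tilde\lambda\}$. The variational inequality determines the control from the multiplier, so $\lambda\ne\tilde\lambda$. Choose $h\in\mathcal E$ and a rational $\gamma$ with $(\lambda,h)<\gamma<(\tilde\lambda,h)$. Lemma 2.3 at $z$ and at $\tilde z$ gives
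$$d^+v(f;h)\le(\lambda,h)<\gamma<(\tilde\lambda,h)\le-d^+v(f;-h).$$
By Lemma A.3 the set $O$ is thin, contrary to Lemma A.1. □

*Proof of Theorem 2.1 :* Let $H=Y_0$ with scalar product $\nu a$, identified with its dual. Write $y=\phi+x$ and define
$$(F(x),w)=\nu a(y,w)+b(y,y,w)-\langle f_0,w\rangle,\quad j(x)=\frac\nu2\int_\Omega|\nabla\times y|^2dx,\quad c(u)=\frac{\nu N}2\|u\|_U^2.$$
The compactness assumptions on $T$ and $Q$ follow from (1.1) and the compact embedding $H^1(\Omega)\subset L^4(\Omega)$. By (1.1) and (1.2),
$$((I+T)x,x)=\nu a(x,x)+b(x,\phi,x)\ge\tfrac12\|x\|^2,$$
so $I+T$ is invertible. Since $\int_\Omega|\nabla\times\xi|^2dx=a(\xi,\xi)$ on $Y_0$, the problem is of type I. Condition (2.7) holds if $N>0$ or $K$ is bounded.

With $B$ regarded as an operator into $H$, the problem $(\mathrm P_e)$ is (P1) for the force $f_0+e$. System (2.5) is the weak form of (2.2)-(2.3), with $p=\nu p_0$.

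The natural map $Z\to H$ is continuous and has dense range. We apply Theorem 2.2 to the quotient of $Z$ by its kernel, which is a Fréchet space. The quotient map is continuous and open, so preimages of open dense sets are open and dense. □

*Remark 2 :* Suppose that the uncontrolled equation has two solutions $x_1\neq x_2$ for some force, and take $K=\{0\}$. Then there is a force for which property C fails at the unique global solution.

Indeed, since $F$ is quadratic, $F'(\frac{x_1+x_2}2)(x_1-x_2)=0$, so the midpoint is singular. The singular set is weakly sequentially closed, because $F'$ takes weakly convergent sequences to norm convergent ones. Hence $j$ attains its minimum on this set at some $x_0$. If $x\ne x_0$, $F(x)=F(x_0)$ and $j(x)\le j(x_0)$, the midpoint of $x$ and $x_0$ would be singular and have a smaller value of $j$. Thus $x_0$ is the unique optimal state for its force, and $\Lambda_0(x_0,0)=\ker F'(x_0)^*\ne\{0\}$.

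## 3. A BOUNDARY CONTROL PROBLEM

Let $\Gamma$ be divided into two disjoint parts $\Gamma_0$ and $\Gamma_1$ of positive measure. The velocity and the temperature now satisfy, in the weak sense,
$$\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+\beta\tau,\quad\operatorname{div}y=0&\text{in }\Omega,\\ -\kappa\Delta\tau+y\cdot\nabla\tau=g&\text{in }\Omega,\\ y=\phi_\Gamma\text{ on }\Gamma,\quad\tau=\tau_\Gamma\text{ on }\Gamma_0,\quad\kappa\,\partial_n\tau=u\text{ on }\Gamma_1.\end{cases}\tag{3.1}$$
Here $\kappa>0$, $\beta\in L^\infty(\Omega)^3$, $f\in H^{-1}(\Omega)^3$, $g\in L^{6/5}(\Omega)$, and $\tau_\Gamma$ is the trace of a function of $H^1(\Omega)$. Given a nonempty closed convex set $K\subset L^2(\Gamma_1)$, the problem is
$$\text{(P2)}\qquad\text{minimize }\ \frac12\int_\Omega|\nabla\times y|^2dx+\frac N2\int_{\Gamma_1}u^2d\sigma\quad\text{over }(y,\tau,u)\in Y\times H^1(\Omega)\times K\text{ satisfying (3.1)}.$$

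Let $\Theta=\{\theta\in H^1(\Omega):\theta=0\text{ on }\Gamma_0\}$. The Fritz John system of [1, Theorem 3.3] at $(y_0,\tau_0,u_0)$ has unknowns $\alpha\ge0$ and $(p_0,q_0)\in Y_0\times\Theta$, and reads
$$\begin{cases}-\nu\Delta p_0-(y_0\cdot\nabla)p_0+(\nabla y_0)^Tp_0+\nabla\chi=\tau_0\nabla q_0+\alpha\nabla\times(\nabla\times y_0),\\ -\kappa\Delta q_0-y_0\cdot\nabla q_0=\beta\cdot p_0,\qquad\partial_nq_0=0\text{ on }\Gamma_1,\\ \int_{\Gamma_1}(q_0+\alpha Nu_0)(u-u_0)\,d\sigma\ge0\quad\forall u\in K.\end{cases}\tag{3.2}$$
Property C and adjoint states are defined as in Section 2.

Fix data $(f_0,g_0)$. Let $Z$ be a Fréchet space, continuously embedded in $H^{-1}(\Omega)^3\times L^{6/5}(\Omega)$, which separates the points of $Y_0\times\Theta$. For instance, we may take $Z=C^\infty(\bar\Omega)^4$.

**THEOREM 3.1 :** *Let $N>0$ and consider* (P2) *with $(f,g)=(f_0,g_0)+e$, $e\in Z$.*

(i) *For $e$ in a residual subset of $Z$, every local solution has property C and exactly one adjoint state, and all global solutions have the same control.*

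(ii) *For $e$ in an open dense subset of $Z$, every global solution has property C and satisfies* (3.2) *with $\alpha=1$.*

The cost does not involve $\tau$, so the Hessian $A_\lambda$ used in Section 2.3 is no longer a Fredholm operator. This is the reason for introducing type II, and for the hypothesis $N>0$.

### 3.1. The problems of type II

*Proof of Proposition 2.6 for type II :* Let $u(\lambda)$ be the minimizer of $c(u)+(\lambda,Bu)$ on $K$. It is a Lipschitz function of $\lambda$. Put
$$R(x,\lambda)=j'(x)-F'(x)^*\lambda,\qquad\mathcal S=R^{-1}(0),\qquad\Phi(x,\lambda)=(F(x),\lambda).$$
The pairs to be studied are
$$(f,\lambda)=(F(x)-Bu(\lambda),\lambda),\qquad(x,\lambda)\in\mathcal S,$$
and they depend only on $\Phi(x,\lambda)$.

We say that a real-analytic submanifold $\mathcal M\subset H\times H$ has *index $i$* if $(x,\lambda)\mapsto F(x)$ is a Fredholm map of index $i$ on $\mathcal M$. A hypersurface of $\mathcal M$ then has index $i-1$. All these manifolds are second countable, so we may argue locally.

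*Step 1. The set $\mathcal S$ is covered by countably many manifolds of nonnegative index.* Given $(x_0,\lambda_0)\in\mathcal S$, let $\Pi$ be the orthogonal projection onto the range of $F'(x_0)^*$. Near this point, $\{\Pi R=0\}$ is an analytic manifold containing $\mathcal S$. The projection $(x,\lambda)\mapsto x$ is a submersion on it, with kernel of dimension $\dim\ker F'(x_0)^*$. Since $F'(x)$ has index zero, this number is the index of the manifold.

*Step 2. If $\mathcal M$ has index $i\ge1$, there are countably many analytic hypersurfaces $\mathcal M_l$ of $\mathcal M$ such that $\Phi(\mathcal M\cap\mathcal S)\subset\bigcup_l\Phi(\mathcal M_l\cap\mathcal S)$.*

We work in a connected chart. As in the classical proof of Sard's theorem, the zeros of a real-analytic function which is not identically zero lie on countably many analytic hypersurfaces. These are the sets $\{\rho=0,\ d\rho\ne0\}$, where $\rho$ runs over the function and its iterated partial derivatives along a fixed orthonormal basis. If $R\not\equiv0$ on the chart, we apply this fact to a component of $R$, and the step is complete.

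Suppose that $R\equiv0$ on the chart. Then $dj=(\lambda,dF)$ there. The symmetry of second derivatives gives
$$(d\lambda\,\eta,dF\,\eta')=(d\lambda\,\eta',dF\,\eta)$$
for all tangent vectors $\eta,\eta'$. Thus $d\lambda$ maps $\ker dF$ into $(\operatorname{ran}dF)^\perp$. The dimension of the first space exceeds that of the second by $i\geq1$. Hence $\ker d\Phi\ne\{0\}$ at every point.

By the inverse function theorem we may use local coordinates $(\sigma,\omega)\in\mathbb R^d\times H_1$, again on a connected set. Here $H_1$ is the range of $dF$ at the base point and $\omega$ is the projection of $F$ onto $H_1$. Vectors in $\ker d\Phi$ have no $\omega$ component. So the maximal rank $r$ of $\partial_\sigma\Phi$ is less than $d$.

Choose an $r\times r$ minor $\mu\not\equiv0$ of $\partial_\sigma\Phi$, with $\mu=1$ if $r=0$. Its zeros lie on countably many hypersurfaces. Suppose, after relabelling, that the first column does not occur in this minor. On $\{\mu\ne0\}$, Cramer's rule gives an analytic vector field in $\ker d\Phi$ whose $\sigma_1$ component equals one. The map $\Phi$ is constant along its integral curves. Each such curve meets a hypersurface $\{\sigma_1=\gamma\}$ with $\gamma$ rational, and these hypersurfaces lie in $\mathcal S$. This proves Step 2.

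*Step 3. Conclusion.* By induction on the index, it remains to consider manifolds of index zero. Let $t$ be a local coordinate on such a manifold. Choose $\Xi$, with range in some $E_{n_0}$, such that $dF+\Xi$ is invertible at the base point. On a small ball the maps $F$, $\lambda$ and $u(\lambda)$ are Lipschitz in $t$, and differences between two points satisfy
$$\|\delta t\|\le C\|\delta F+\Xi\,\delta t\|.$$

If $\delta f\in E_n$, then $(I-\Pi_n)\delta F=(I-\Pi_n)B\,\delta u$. Since $B$ is compact, $\|(I-\Pi_n)B\|\to0$. So for a fixed large $n\ge n_0$,
$$\|\delta t\|\le2C\,\|\Pi_n(\delta F+\Xi\,\delta t)\|\qquad\text{whenever }\delta f\in E_n.$$
Over each translate of $E_n$, the pair $(f,\lambda)$ is therefore a Lipschitz function of $\Pi_n(F+\Xi t)\in E_n$. The image of the ball under $t\mapsto(f,\lambda)$ is a Souslin set, and Lemma A.2 applies to it. Countably many such balls suffice. □

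### 3.2. Proof of Theorem 3.1

Put $a_0(\tau,\zeta)=\int_\Omega\nabla\tau\cdot\nabla\zeta\,dx$ and $b_0(y,\tau,\zeta)=\int_\Omega(y\cdot\nabla\tau)\zeta\,dx$. The form $b_0$ satisfies the analogue of (1.1). Let $\psi\in H^1(\Omega)$ equal $\tau_\Gamma$ on $\Gamma_0$. Multiplying it by a cut-off function equal to one near $\Gamma$, we can make $\|\psi\|_{L^4}$ as small as we wish.

Let $H=Y_0\times\Theta$, with scalar product $\nu a+\kappa a_0$. For $x=(\xi,\theta)$ write $y=\phi+\xi$ and $\tau=\psi+\theta$, and define
$$(F(x),(w,\zeta))=\nu a(y,w)+b(y,y,w)-\int_\Omega\tau\,\beta\cdot w\,dx+\kappa a_0(\tau,\zeta)+b_0(y,\tau,\zeta)-\langle f_0,w\rangle-\langle g_0,\zeta\rangle,$$
$$(Bu,(w,\zeta))=\int_{\Gamma_1}u\zeta\,d\sigma .$$
Let $j$ and $c$ be the two terms of the cost in (P2). The compactness assumptions on $T$ and $Q$ follow as in Section 2.5. The operator $B$ is compact because the trace map into $L^2(\Gamma)$ is compact, and $c''$ is coercive because $N>0$.

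Suppose that $(I+T)(\xi,\theta)=0$. Testing with $(0,\theta)$ gives $\kappa a_0(\theta,\theta)=-b_0(\xi,\psi,\theta)$, whence
$$\|\theta\|_{H^1}\le C\|\psi\|_{L^4}\|\xi\|_{H^1}.$$
Testing with $(\xi,0)$ and using (1.2) gives $\|\xi\|_{H^1}\le C\|\theta\|_{H^1}$. The constants do not depend on $\psi$. For small $\|\psi\|_{L^4}$ we get $(\xi,\theta)=0$, so $I+T$ is invertible by the Fredholm alternative. The problem is therefore of type II.

To check (2.7), note that a bound on $J$ bounds $\xi$ and $u$. Testing $G(z)$ with $(0,\theta)$ and using $b_0(y,\theta,\theta)=0$, we obtain
$$\kappa a_0(\theta,\theta)\le C(1+\|G(z)\|)\,\|\theta\|_{H^1},$$
which bounds $\theta$.

Finally, (2.5) is the weak form of (3.2). We pass to the quotient of $Z$ as in Section 2.5 and apply Theorem 2.2. □

## APPENDIX

Here we prove the three facts on thin sets used above. Recall that Souslin sets are universally measurable [14, Theorem 21.10].

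**LEMMA A.1 :** *A thin set contains no nonempty open subset of $Z$.*

*Proof :* Let $O\subset Z$ be open and let $f\in O$. Take a complete translation-invariant metric $d$ on $Z$, and $\varepsilon>0$ such that the closed $\varepsilon$-ball about $f$ lies in $O$. Choose $\delta_n>0$ with $d(te_n,0)\le2^{-n}\varepsilon$ for $|t|\le\delta_n$. Then $(t_n)\mapsto f+\sum t_ne_n$ maps $\prod[-\delta_n,\delta_n]$ continuously into $O$.

Give this cube the product of the uniform probabilities. The preimage of each set $S_i$ in the definition of a thin set is Souslin, and it is null by Fubini's theorem. These preimages cannot cover the cube. □

**LEMMA A.2 :** *Let $\Sigma\subset H\times H$ be a Souslin set and let $n\geq1$. Suppose that, for every translate $E$ of $E_n$, the set $\Sigma\cap(E\times H)$ is the image of a subset of $E_n$ under a Lipschitz map. Then the set of $f$ for which $\{\lambda:(f,\lambda)\in\Sigma\}$ is uncountable is thin.*

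*Proof :* By the Mazurkiewicz-Sierpiński theorem [14, Section 29], the set of points over which a Souslin set has an uncountable section is Souslin. Extend the first component of the given map to a Lipschitz map $E_n\to E$. By the area formula [9, Section 3.3], almost every point of $E$ has at most countably many preimages. □

The last lemma rests on classical properties of Dini derivatives; see [19, Chapter IX].

**LEMMA A.3 :** *Let $v:H\to[0,\infty]$ be lower semicontinuous, $h\in\mathcal E$ and $\gamma\in\mathbb R$. The following two subsets of $\{v<\infty\}$ are thin:*
$$\{f:d^+v(f;h)=-\infty\},\qquad\{f:d^+v(f;h)<\gamma<-d^+v(f;-h)\}.$$

*Proof :* By lower semicontinuity, the upper limit defining $d^+v$ can be taken over rational $s$. Both sets are therefore Borel. By Fubini's theorem, it suffices to show that they are null on each line parallel to $h$. Let $w(t)=v(f+th)$.

The points of the second set are strict local maxima of $w(t)-\gamma t$, so they are countable.

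The first set meets the line in a countable union of sets $A$ with the following property: for some $m$, $\operatorname{diam}A<1/m$, and $w(t+s)\le w(t)\le m$ whenever $t\in A$ and $0<s<1/m$. The restriction $w|_A$ is bounded and nonincreasing, so it extends to a monotone function on $\mathbb R$. The extension has a finite derivative almost everywhere [8, Theorem 3.23]. This is impossible at a point of $A$ which is a limit from the right of points of $A$. The other points of $A$ are countable. Hence $A$ is null. □
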